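# Markov Games with Decoupled Dynamics and Feedback: Higher-Order Smoothness and Tight Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon Markov games in which each of $n$ agents controls its own Markov chain, the rewards are coupled, and the agents can react to one another during $R$ rounds of feedback. We first introduce smoothness of order $R$, a linear condition on the stage rewards alone. For every finite family of stage games, it gives exactly the worst price of anarchy over all decoupled dynamics with $R$ broadcast rounds. We then study submodular welfare. Shapley-value rewards guarantee a fraction $\frac14 n^{-1+2^{-R}}$ of the centralized optimum under every information structure with $R$ rounds. In dynamic covering games, no monotone reward design guarantees more than $4n^{-1+2^{-R}}$. For Shapley-value rewards, the rate is attained even by Markov perfect equilibria. In particular, full state feedback over horizon $H$ has price of anarchy $\Theta(n^{-1+2^{1-H}})$, which reaches the trivial order $1/n$ after about $\log_2\log_2 n$ stages.

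## I. INTRODUCTION

Robots, vehicles and mobile sensors usually move under their own dynamics and interact through a shared task. A designer who assigns rewards to such agents needs to know how good the resulting Nash equilibria (NEs) are. The standard measure is the price of anarchy (PoA) [2]. In static games, smoothness arguments bound the PoA, and they determine it in important classes [3], [4], [5].

Smoothness conditions have also been proposed for general Markov games [6], [7], [8], but they involve the dynamics through value functions or transition kernels. Zhang, Zhang, Konda, Ferguson, Marden and Li [1] showed that smoothness of the stage rewards suffices if the dynamics are decoupled and each agent sees only its own state. This gives a PoA of at least $1-1/e$ in dynamic covering games. They identify the restriction to local policies as a major limitation, and ask about agents that see one another. Recent work on decoupled dynamics addresses learning with local information [9], [10] and cooperative optimization of submodular welfare [11].

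Feedback breaks the main step of a smoothness proof. The proof evaluates a deviation while the other agents' behavior stays fixed, and under feedback they react. Reactions can make equilibria much worse when players move one at a time [13], [14], and the feedback PoA has been computed for a class of linear-quadratic games [12]. To our knowledge, no stage-wise characterization was available for Markov games with feedback, and the dependence of the PoA on the number of rounds was unknown even for covering games.

**Our Contributions:** We measure feedback by the number $R$ of rounds in which information can pass between agents. Local policies have $R=0$, and full state feedback has $R=H-1$.

First, we define smoothness of order $R$ and prove that it is necessary and sufficient for a PoA bound to hold over all decoupled dynamics with $R$ broadcast rounds (Theorem 1). The worst-case PoA is therefore the value of a linear program in the stage rewards. The case $R=0$ contains the PoA theorem of [1] and adds a converse.

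Second, we prove that Shapley-value rewards have PoA at least $\frac14n^{-1+2^{-R}}$ for every monotone submodular welfare (Theorem 2). Observations may be private, noisy, delayed or restricted to neighbors. The bound does not depend on the horizon or on the state spaces.

Third, we show that this rate is optimal, within a factor of 16 for all $n$ and $R$, among all monotone reward designs (Theorem 3). For the standard utility-sharing rules, the rate persists when all threats must be credible (Theorem 4).

The guarantees rest on one observation. With decoupled dynamics, whatever an agent can do to punish a deviation, it can also do when nobody has deviated. Doing so is itself a deviation, but it starts one round later. After $R$ repetitions we reach a deviation that nobody has time to answer.

We use several earlier ideas. Duality between smoothness and equilibrium constraints appears in [4], [5]. Deviations that follow the equilibrium until a chosen time are used for sequential auctions in [15], and resampling of unobserved information is used in [15], [16]. Multiple last-stage equilibria serve as credible threats in [17].

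## II. PROBLEM SETTINGS AND PRELIMINARIES

### A. Markov games with decoupled dynamics and feedback

As in [1], a Markov game is a tuple
$$\mathcal M=\{\{\mathcal S_i,\mathcal A_i,P_i,r_i,\rho_i\}_{i=1}^n,v,H\},\qquad n\ge2,$$
with finite state and action sets. The available actions may depend on the stage and the local state. The initial states $s_{i,1}\sim\rho_i$ and the transitions $s_{i,h+1}\sim P_{i,h}(\cdot|s_{i,h},a_{i,h})$ are drawn independently across agents. The rewards $r_{i,h}(s_h,a_h)$ and the welfare $v_h(s_h,a_h)\ge0$ depend on all agents. The *path* of agent $i$ is $\xi_i=(s_{i,1},a_{i,1},\dots,a_{i,H},s_{i,H+1})$.

**Definition 1 ($R$ rounds of feedback).** Fix a nondecreasing map $b:[H]\to\{0,\dots,R\}$. *Block $l$* of a path consists of the pairs $(a_{i,h},s_{i,h+1})$ with $b(h)=l$, and $s_{i,1}$ belongs to block 0.

Before acting at stage $h$, each agent privately receives a signal from a finite set. These signals are said to belong to block $b(h)$. Their joint law may depend in any way on the earlier signals and on the blocks $l<b(h)$ of all paths. The feedback is *broadcast* if every agent's signal is exactly the list of those path blocks.

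A policy $\pi_i$ maps agent $i$'s signals and path so far to a distribution over actions. We write
$$J_i(\pi)=\mathbb E^\pi\sum_{h=1}^H r_{i,h}(s_h,a_h),\qquad W(\pi)=\mathbb E^\pi\sum_{h=1}^H v_h(s_h,a_h).$$

**Definition 2 (NE and PoA).** Let $\bar J_i(\pi)=\max_\sigma J_i(\sigma,\pi_{-i})$. The profile $\pi$ is an $\epsilon$-NE if $\sum_i(\bar J_i(\pi)-J_i(\pi))\le\epsilon$, and an NE if this holds with $\epsilon=0$. Let $W^\star$ be the largest welfare attainable by a central controller that sees all states and chooses all actions. We assume $W^\star>0$ and set
$$\mathrm{PoA}(\mathcal M)=\inf_{\pi\text{ NE}}W(\pi)/W^\star .$$

This benchmark is stronger than the best local policy, which is used in [1]. All our negative results hold for either benchmark.

**Remark 1 (Scope and limitation of the setting).** Definition 1 includes the following cases.

- Local policies correspond to $R=0$ without signals.
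- Exchanging states with neighbors at $R$ stages, over any graph and with any noise, gives $R$ rounds.
- If nothing that happens at stage $h$ affects a signal before stage $h+D$, then $R=\lceil H/D\rceil-1$ rounds suffice.
- Full state feedback from a known initial state is broadcast with $b(h)=h-1$, so $R=H-1$. If a random initial state is seen by all agents, our PoA bounds apply after conditioning on it.

Agents may use their whole memory. An NE among local Markov policies, or among full-state Markov policies, is still an NE in our sense, because a best response solves a Markov decision process. We do not treat profiles that are stable only because memory is restricted. $\square$

### B. Other preliminaries

Fix a profile $\pi$. A *play* $\omega$ records all paths and signals. Let $\mathbb P$ be its law under $\pi$. If $\sigma$ is a policy of agent $i$, let $\mathbb P^\sigma$ be its law under $(\sigma,\pi_{-i})$. We call $\sigma$ *$l$-late* if it coincides with $\pi_i$ at all stages with $b(h)<l$. Every policy is 0-late.

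We use two parts of a play:

- $I_j^l$ consists of agent $j$'s own signals and path in blocks $0,\dots,l$.
- $F^l_{-i}$ consists of all signals and paths in blocks $0,\dots,l$, except block $l$ of $\xi_i$.

Thus $F^l_{-i}$ determines $I^l_j$ for $j\ne i$, and $F^R_{-i}$ determines $\xi_{-i}$. We write $\xi^\star$ for the random paths generated by an optimal central controller. The next two lemmas are proved in the Appendix.

**Lemma 1.** If $\sigma$ is an $l$-late policy of agent $i$, then $F^l_{-i}$ has the same law under $\mathbb P^\sigma$ as under $\mathbb P$.

**Lemma 2 (Imitation).**

(a) Agent $i$ has a policy $\sigma_i^\star$ such that, under $\mathbb P^{\sigma_i^\star}$, the path $\xi_i$ has the law of $\xi_i^\star$ and is independent of $F^0_{-i}$.

(b) Let $\sigma$ be an $l$-late policy of agent $i$, with $l<R$, and let $j\neq i$. Let $O=I^l_j$. If the feedback is broadcast, we may instead take $O=F^l_{-i}$. Then agent $j$ has an $(l+1)$-late policy $\sigma'$ such that
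$$\mathbb P^{\sigma'}(\xi_j\in\cdot\mid F^{l+1}_{-j})=\mathbb P^{\sigma}(\xi_j\in\cdot\mid O).$$

In part (b), agent $j$ acts out its reaction to $\sigma$, although agent $i$ has not deviated.

## III. HIGHER-ORDER SMOOTHNESS AND PRICE OF ANARCHY

A *stage game* $\Gamma$ has finite outcome sets $X_1,\dots,X_n$, rewards $r_i(x)$ and welfare $v(x)\ge0$. Let $\mathcal G$ be a finite family of stage games whose welfare functions are not all zero.

We say that $\mathcal M$ is *built on* $\mathcal G$ if for each $h$ there are a game $\Gamma_h\in\mathcal G$, a weight $c_h\ge0$ and maps $\chi_{i,h}:\mathcal S_i\times\mathcal A_i\to X_i$ such that
$$r_{i,h}(s,a)=c_hr_i(x),\qquad v_h(s,a)=c_hv(x),\qquad\text{where }x_j=\chi_{j,h}(s_j,a_j).$$
Every Markov game is built on its own $H$ stage games.

Let $U$ be the set of words $u=i_0i_1\cdots i_l$ over $[n]$ with $0\le l\le R$ and distinct consecutive letters. We call $l$ the *level* of $u$ and write $i(u)=i_l$.

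**Definition 3 (Reaction tree).** A reaction tree $T$ in $\Gamma$ consists of outcome profiles $x$, $x^\star$ and $(y^u)_{u\in U}$ such that

1. $y^i_i=x^\star_i$ for every agent $i$;
2. $y^{uj}_j=y^u_j$ whenever $u,uj\in U$;
3. $y^u_{-i(u)}=x_{-i(u)}$ whenever $u$ has level $R$.

We put $\Delta_u(T)=r_{i(u)}(x)-r_{i(u)}(y^u)$.

Here $x$ represents equilibrium play. In $y^i$, agent $i$ deviates to $x_i^\star$ and the others react. In $y^{uj}$, agent $j$ plays its part of $y^u$ unprovoked, and the others react to that. At level $R$ it is too late to react.

**Definition 4 (Smoothness of order $R$).** The family $\mathcal G$ is $\gamma$-smooth of order $R$ if there are numbers $\theta_u\ge0$ such that every reaction tree $T$ in every $\Gamma\in\mathcal G$ satisfies
$$\sum_{u\in U}\theta_u\Delta_u(T)\le v(x)-\gamma\, v(x^\star).\tag{1}$$
We denote the largest such $\gamma$ by $\gamma_R(\mathcal G)$.

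This is a finite linear program. Its value lies in $[0,1]$, since $(\theta,\gamma)=0$ is feasible and a constant tree with $v(x)>0$ forces $\gamma\le1$. For $R=0$, the choice $\theta_i=1/(1+\mu)$ and $\gamma=\lambda/(1+\mu)$ gives the $(\lambda,\mu)$-generalized smoothness of [1], [4].

**Theorem 1.** For every finite family $\mathcal G$ and every $R\ge0$,
$$\inf_{\mathcal M}\mathrm{PoA}(\mathcal M)=\gamma_R(\mathcal G),$$
where $\mathcal M$ ranges over all Markov games with decoupled dynamics and $R$ broadcast rounds that are built on $\mathcal G$. The infimum is unchanged if we allow only deterministic dynamics and deterministic Markov equilibria, and compare with the best local policy.

*Proof of the lower bound.* Let $\pi$ be an NE. Draw $\omega\sim\mathbb P$ and, independently, $\xi^\star$. For each word $u$, with level $l$ and last letter $i$, we construct an $l$-late policy $\sigma_u$ of agent $i$ and a random play $\omega^u$ whose law given $\omega$ is
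$$\mathbb P^{\sigma_u}\big(\cdot\mid F^l_{-i}=F^l_{-i}(\omega)\big).\tag{2}$$
This conditional law is well defined by Lemma 1.

It suffices to find $\sigma_u$ and a path $\eta^u$ whose law given $\omega$ is the $\xi_i$-marginal of (2). We then draw $\omega^u$, with fresh randomness, from (2) conditioned further on $\xi_i=\eta^u$.

For $u=i$, take $\sigma_u=\sigma^\star_i$ and $\eta^u=\xi_i^\star$. These have the required property by Lemma 2(a). Suppose next that $\omega^u$ has been constructed, with $l<R$, and let $j\ne i$. Let $\sigma_{uj}$ be the policy given by Lemma 2(b) for $\sigma_u$ and $O=F^l_{-i}$, and put $\eta^{uj}=\xi_j(\omega^u)$. By (2), the law of $\eta^{uj}$ given $\omega$ is $\mathbb P^{\sigma_u}(\xi_j\in\cdot\mid O)$. By Lemma 2(b), this is the required marginal.

The construction gives $\xi_i(\omega^i)=\xi_i^\star$ and $\xi_j(\omega^{uj})=\xi_j(\omega^u)$. At level $R$, (2) also gives $\xi_{-i}(\omega^u)=\xi_{-i}(\omega)$. Hence the stage-$h$ outcomes of $\omega$, $\xi^\star$ and $(\omega^u)_u$ almost surely form a reaction tree in $\Gamma_h$. By Lemma 1, the unconditional law of $\omega^u$ is $\mathbb P^{\sigma_u}$.

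Multiply (1) by $c_h$, sum over $h$ and take expectations:
$$0\le\sum_u\theta_u\big(J_{i(u)}(\pi)-J_{i(u)}(\sigma_u,\pi_{-i(u)})\big)\le W(\pi)-\gamma_R(\mathcal G)W^\star .$$
The first inequality holds because $\pi$ is an NE. $\square$

**Remark 2.** Condition (1) can be checked two profiles at a time. It holds if and only if, for each $\Gamma$, there are functions $\psi_u$ such that for all $x,x^\star,y$, with $i=i(u)$,
$$\begin{aligned}
\psi_u(x,y_i)&\ge\theta_u\big(r_i(x)-r_i(y_i,x_{-i})\big)&&\text{at level }R,\\
\psi_u(x,y_i)&\ge\theta_u\big(r_i(x)-r_i(y)\big)+\textstyle\sum_{j\ne i}\psi_{uj}(x,y_j)&&\text{at levels below }R,\\
\textstyle\sum_j\psi_j(x,x_j^\star)&\le v(x)-\gamma v(x^\star).
\end{aligned}$$
Adding these inequalities along a tree gives (1). Conversely, let $\psi_u(x,y_i)$ be the largest contribution of the subtree at $u$ to the left side of (1), given $x$ and $y^u_i=y_i$.

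### A. Tightness for every family of stage games

The converse turns reaction trees into dynamics.

**Lemma 3.** Let $T_1,\dots,T_K$ be reaction trees in games of $\mathcal G$. Let $p_1,\dots,p_K\ge0$ satisfy $\sum_kp_k\Delta_u(T_k)\ge0$ for all $u$. Then there is a deterministic game built on $\mathcal G$, with horizon $R+K$ and $R$ broadcast rounds, that has

- a deterministic Markov NE with welfare $\sum_kp_kv(x(T_k))$, and
- a local policy with welfare $\sum_kp_kv(x^\star(T_k))$.

*Proof.* Let $b(h)=\min\{h-1,R\}$. Every agent starts in the state *free*. At stage $l+1\le R+1$, a free agent $j$ may stay free or adopt a word of level $l$ ending in $j$. An adopted word remains its state forever, and there are no other choices.

Stages $1,\dots,R$ have weight zero. Stage $R+k$ uses the game of $T_k$ with weight $p_k$. There, agent $j$'s outcome is $y_j^u(T_k)$ if it holds $u$ after acting, and $x_j(T_k)$ if it is free.

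Consider the following profile. At stage $l+2\le R+1$, if exactly one agent holds a word and this word $u$ has level $l$, then each other agent $j$ adopts $uj$. In every other case, free agents stay free. Without a deviation, all agents stay free and the outcomes are $x(T_k)$.

Suppose agent $i$ deviates by adopting $u$. If the level of $u$ is below $R$, each $j\ne i$ adopts $uj$ and produces $y^{uj}_j=y^u_j$. If the level is $R$, the others stay free and produce $x_{-i}=y^u_{-i}$. In both cases the outcomes are $y^u(T_k)$, so agent $i$ gains $-\sum_kp_k\Delta_u(T_k)\le0$. Every deviation is a mixture of such choices and staying free. Hence the profile is an NE.

Finally, if each agent $i$ adopts the word $i$ at stage 1, the outcomes are $x^\star(T_k)$. $\square$

*Proof of the upper bound in Theorem 1.* Let $\gamma>\gamma_R(\mathcal G)$. Then (1) has no solution $\theta\ge0$. By Farkas' lemma, there are weights $p_T\ge0$ on the finitely many reaction trees such that
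$$\sum_Tp_T\Delta_u(T)\ge0\ \text{ for all }u,\qquad \sum_Tp_Tv(x(T))<\gamma\sum_Tp_Tv(x^\star(T)).$$
Lemma 3 gives a game of the required kind with PoA below $\gamma$. $\square$

As an illustration, the counter-example in [1] has PoA $7/16$. It uses two identical-interest games on $\{X,Y\}^2$, with welfare $2\cdot\mathbf 1\{x_1=x_2\}$ and $|\{i:x_i=Y\}|$. For $R=0$, the first game forces $\theta_1,\theta_2\ge\gamma$ and $\theta_1+\theta_2\le1-\gamma$. The choice $\theta_1=\theta_2=\gamma=1/3$ satisfies (1) in both games. So the exact worst case for these stage games under local policies is $1/3$.

## IV. PRICE OF ANARCHY FOR SUBMODULAR WELFARE

Theorem 1 shows that $\gamma_0\ge\gamma_1\ge\cdots$, but it does not show how fast efficiency is lost. We now determine the rate for submodular welfare. In this section the feedback need not be broadcast.

For a set function $V$, write $V(A|Z)=V(A\cup Z)-V(Z)$. Suppose that
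$$v_h(s,a)=V_h(\{x_1,\dots,x_n\}),\qquad x_i=(i,s_i,a_i),$$
where $V_h$ is monotone and submodular, with $V_h(\emptyset)=0$. A *$t$-sample* of a set contains each element independently with probability $t$. By Owen's formula [19], the Shapley value of agent $i$ is
$$\mathrm{Sh}_{i,h}(s,a)=\int_0^1\mathbb E\,V_h(x_i\mid x_{N(t)})\,dt,\tag{3}$$
where $N(t)$ is a $t$-sample of $[n]\setminus\{i\}$ and $x_N=\{x_j:j\in N\}$.

**Assumption 1.** The welfare has the form above. For some $\alpha\in(0,1]$, the rewards satisfy $r_{i,h}\ge\alpha\,\mathrm{Sh}_{i,h}$ and $\sum_ir_{i,h}\le v_h$ for all $i$ and $h$.

The Shapley values sum to $v_h$, so they satisfy Assumption 1 with $\alpha=1$.

**Theorem 2.** Under Assumption 1, for any decoupled dynamics and any $R$ rounds of feedback, every $\epsilon$-NE $\pi$ satisfies
$$W(\pi)+\epsilon\ \ge\ \frac{\alpha\,W^\star}{(1+2^{-R})(4n)^{1-2^{-R}}}.$$
In particular,
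$$\mathrm{PoA}(\mathcal M)\ge\frac\alpha4\,n^{-1+2^{-R}}.$$

For $R=0$ and $\alpha=1$, the first bound is Vetta's factor $1/2$ [20]. One, two and three rounds give the orders $n^{-1/2}$, $n^{-3/4}$ and $n^{-7/8}$. The designer needs no knowledge of the dynamics, the signals or $R$.

## V. PROOF OF THEOREM 2

With private signals, an agent cannot reproduce the correlation between its reaction and events that it has not seen. The deviations then need not fit into a single reaction tree. We instead measure a path by what it adds to a union of resampled equilibrium plays. The proof has three steps, and Lemmas 4 and 5 are proved in the Appendix.

Fix an $\epsilon$-NE $\pi$, and write $W=W(\pi)$ and $\bar J_i=\bar J_i(\pi)$. Assumption 1 gives $\sum_i\bar J_i\le W+\epsilon$. For a set $Z$ of paths, each labeled by its agent, define
$$V(Z)=\sum_{h=1}^HV_h\big(\{(i,s_{i,h},a_{i,h}):\xi_i\in Z\}\big).$$
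The set $Z$ may contain several paths of one agent. The function $V$ is monotone and submodular, and $V(\{\xi_1,\dots,\xi_n\})$ is the total welfare of a play.

**Step 1: reference sets.** Fix $\tau_0,\dots,\tau_{R-1}\in(0,1]$. By backward recursion on $l$, we define a random set $Z_i^l$ that is generated from $F^l_{-i}$ and fresh randomness.

Put $Z^R_i=\{\xi_j:j\ne i\}$. For $l<R$, first generate a set $Y^l_j$ from $I^l_j$ as follows. Draw a new play from $\mathbb P(\cdot\mid I^l_j)$, and let $Y^l_j$ be the set $Z_j^{l+1}$ generated from this new play. Then put
$$Z^l_i=\bigcup_{j\in N}Y^l_j,$$
where $N$ is an independent $\tau_l$-sample of $[n]\setminus\{i\}$. By Lemma 1, $Z^l_i$ is well defined under every $l$-late policy of agent $i$.

Let $Z$ be generated from a play $\omega\sim\mathbb P$ in the same way as $Z^0_i$, but without excluding any agent.

**Lemma 4.** $\mathbb E\,V(Z)\le W\prod_{l<R}(n\tau_l)$.

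**Step 2: passing from one round to the next.** Define
$$q_l(i)=\sup_{\sigma}\ \mathbb E^\sigma\,V(\xi_i\mid Z^l_i),$$
where $\sigma$ ranges over the $l$-late policies of agent $i$.

**Lemma 5.** We have $q_R(i)\le\bar J_i/\alpha$ and, for $l<R$,
$$q_l(i)\le\frac{\bar J_i}{\alpha\tau_l}+\tau_l\sum_{j\ne i}q_{l+1}(j).$$

Thus a valuable deviation can be deterred only if the other agents have valuable deviations one round later.

**Step 3: solving the recursion.** Put $B_l=(4n)^{1-2^{l-R}}$ and $\tau_l=(nB_{l+1})^{-1/2}\le1$. Then $B_R=1$, and for $l<R$,
$$\frac1{\tau_l}+n\tau_lB_{l+1}=2\sqrt{nB_{l+1}}=B_l,\qquad n\tau_l=\frac{B_l}{2B_{l+1}}.$$
Summing Lemma 5 over $i$ and using backward induction gives $\sum_iq_l(i)\le B_l(W+\epsilon)/\alpha$. Lemma 4 gives $\mathbb E\,V(Z)\le2^{-R}B_0W$.

Draw $\xi^\star$ independently of the construction of $Z$. Omitting agent $i$'s term in that construction leaves a copy of $Z^0_i$ contained in $Z$. By Lemmas 1 and 2(a), the pair $(\xi_i^\star,Z_i^0)$ has the law of $(\xi_i,Z^0_i)$ under $\mathbb P^{\sigma_i^\star}$. Hence $\mathbb E\,V(\xi_i^\star|Z)\le q_0(i)$. By monotonicity and submodularity,
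$$W^\star\le\mathbb E\,V(Z)+\sum_i\mathbb E\,V(\xi^\star_i|Z)\le(1+2^{-R})B_0\frac{W+\epsilon}{\alpha}.$$
This is the first bound. The second follows from $1+t\le4^t$ with $t=2^{-R}$. $\square$

## VI. APPLICATION TO THE DYNAMIC COVERING GAME

A covering stage game has a finite set of treasures $e$ with values $w_e\ge0$. Agent $i$'s outcome $x_i$ is the set of treasures it covers, and $v(x)=w(\bigcup_ix_i)$. A *dynamic covering game* is a Markov game with decoupled dynamics built on such stage games. We impose no grid geometry. Three reward designs are compared in [1]:

1. Identical-interest (II): $r_i(x)=v(x)$.
2. Marginal-contribution (MC): $r_i(x)=v(x)-v(\emptyset,x_{-i})$.
3. Utility-sharing (US): $r_i(x)=\sum_{e\in x_i}w_e\,f(|\{j:e\in x_j\}|)$, with $f\ge0$.

The Shapley value is US with $f(k)=1/k$. Gairing's rule [21] is given by
$$kf(k)=\frac1{\mathrm e-1}\Big(1+\frac1{k+1}+\frac1{(k+1)(k+2)}+\cdots\Big).$$
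The right side decreases from $1$ to $1/(\mathrm e-1)$. So this rule satisfies Assumption 1 with $\alpha=1/(\mathrm e-1)$.

### A. A matching bound for all monotone designs

For nonempty $N\subseteq[n]$, let $\mu_x(N)$ be the total value of the treasures covered by exactly the agents in $N$.

**Definition 5 (Monotone design).** A design assigns rewards $r_i(x)=g_i(\mu_x)$ in every covering stage game. It is *monotone* if each $g_i$ is nondecreasing in $\mu_x$, and enlarging $x_i$ never lowers $r_i(x)$.

In words, adding treasure hurts nobody, and no agent is penalized for covering more. The functions $g_i$ may be nonlinear, may differ between agents, and may depend on $n$ and $R$. II, MC and US are all monotone.

**Theorem 3.**

(a) For all $n\ge2$ and $R\ge0$, there is a deterministic dynamic covering game with full state feedback and horizon $R+1$ such that every monotone design has
$$\mathrm{PoA}(\mathcal M)\le4\,n^{-1+2^{-R}}.$$

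(b) For II and MC, there is such a game with horizon 2 and $\mathrm{PoA}(\mathcal M)\le1/n$.

*Proof.* (a) Put $\Lambda=n^{2^{-R}}$. Let $p_l=\frac12n^{-2^{l-R}}$ for $l<R$, and let $\beta_l=\prod_{k<l}p_k=2^{-l}\Lambda\, n^{-2^{l-R}}$ for $l\le R$. Then
$$\beta_l/p_l=2^{1-l}\Lambda\quad(l<R),\qquad n\beta_R=2^{-R}\Lambda.\tag{4}$$

The *field* consists of the treasures $(k,z)$ with $k\in[n]$ and $z\in\{0,1\}^{[n]\times\{0,\dots,R-1\}}$. The value of $(k,z)$ is the probability of $z$ when its bits are independent and $z_{j,l}=1$ with probability $p_l$. For a word $u=i_0\cdots i_l$, let
$$C_u=\{(i_0,z):z_{i_k,k-1}=1\text{ for }k=1,\dots,l\}.$$
Then $w(C_u)=\beta_l$. If $l<R$, a treasure drawn from $C_u$ in proportion to value lies in the sets $C_{uj}$, $j\ne i(u)$, independently with probability $p_l$.

For each nonempty $N\subseteq[n]$, add one more treasure $e_N$ of value
$$w_{e_N}=\sum_{l<R}\beta_l\,p_l^{|N|-1}(1-p_l)^{n-|N|}+\beta_R\mathbf 1\{|N|=1\}.$$
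Let $x_i=\{e_N:i\in N\}$ and $x_i^\star=C_i$. Then $v(x^\star)=n$, and (4) gives
$$v(x)\le\sum_{l<R}\beta_l/p_l+n\beta_R<4\Lambda.$$

For a word $u$ with level $l$ and last letter $i$, put $y^u_i=C_u$. For $j\ne i$, put $y_j^u=C_{uj}$ if $l<R$, and $y_j^u=x_j$ if $l=R$. This is a reaction tree. We check that $\Delta_u\ge0$ for every monotone design.

If $l<R$, then $\mu_{y^u}(N)$ equals $\beta_lp_l^{|N|-1}(1-p_l)^{n-|N|}$ when $i\in N$, and zero otherwise. So $\mu_{y^u}\le\mu_x$, and $r_i(y^u)\le r_i(x)$.

If $l=R$, form $y'$ from $y^u$ by letting agent $i$ also cover $x_i\setminus\{e_{\{i\}}\}$. Then $\mu_{y'}$ agrees with $\mu_x$ except at $\{i\}$, where it equals $\beta_R\le\mu_x(\{i\})$. So $r_i(y^u)\le r_i(y')\le r_i(x)$.

Lemma 3 with $K=1$ proves (a). Neither the dynamics nor the equilibrium depends on the design.

(b) Take $R=1$ and unit treasures $1,\dots,n$. In $x$, agent $n$ covers $\{n\}$ and the others cover nothing. Let $x_i^\star=\{i\}$. In $y^i$, agents $i$ and $n$ cover $\{i\}$ and the others cover nothing. Let $y^{ij}=(y^i_j,x_{-j})$.

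All the profiles $x$ and $y^u$ have welfare 1, so $\Delta_u=0$ under II. Under MC, the agent $i(u)$ earns 1 in both $x$ and $y^u$ if it is agent $n$, and earns 0 in both otherwise. Since $v(x^\star)=n$, Lemma 3 completes the proof. $\square$

### B. Markov perfect equilibria

The equilibria of Lemma 3 may rely on threats that the agents would not want to carry out. A *Markov perfect equilibrium* excludes this: it is a profile of full-state Markov policies that is an NE from every state at every stage. The next theorem, proved in the Appendix, shows that this refinement does not improve the rate for the standard sharing rules.

**Theorem 4.** Let $f$ be nonincreasing, with $f(1)=1$ and $0\le f(k)\le1/k$. For all $n\ge2$ and $R\ge0$, there is a deterministic dynamic covering game with horizon $R+1$ in which US with rule $f$ has a deterministic Markov perfect equilibrium of welfare at most $12\,n^{-1+2^{-R}}W^\star$.

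The worst-case bounds are summarized below. The constants in $\Theta(\cdot)$ are absolute.

| Reward design | Local policies | $R\ge1$ rounds of feedback |
|---|---|---|
| II or MC | at least $1/2$ [1] | at most $1/n$ |
| Gairing's rule | at least $1-1/\mathrm e$ [1] | $\Theta(n^{-1+2^{-R}})$ |
| Shapley value | at least $1/2$ | $\Theta(n^{-1+2^{-R}})$ |
| Best monotone design | at least $1-1/\mathrm e$ | between $\frac14n^{-1+2^{-R}}$ and $4n^{-1+2^{-R}}$ |

With full state feedback, both sharing rules therefore have worst-case PoA $\Theta(n^{-1+2^{1-H}})$, over NEs and over Markov perfect equilibria alike. Once $R\ge\log_2\log_2n$, no monotone design guarantees more than $8/n$.

## VII. CONCLUSIONS AND FUTURE WORKS

We have shown that the worst-case efficiency of Markov games with decoupled dynamics can still be computed from the stage rewards when the agents observe each other. Each broadcast round raises the required order of smoothness by one. For submodular welfare, each round takes a square root of the advantage over the trivial factor $1/n$, and Shapley-value rewards are optimal among monotone designs up to an absolute constant.

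Several questions remain. The exact formula of Theorem 1 concerns broadcast feedback and NEs, and we do not have one for private signals or for Markov perfect equilibria. We do not know whether non-monotone rewards can beat the rate of Theorem 3. Finally, our worst-case games are large and specially constructed, so geometric constraints or specific learning rules may allow better guarantees.

## REFERENCES

[1] R. Zhang, Y. Zhang, R. Konda, B. Ferguson, J. Marden, and N. Li, "Markov games with decoupled dynamics: Price of anarchy and sample complexity," arXiv:2304.03840, 2023.

[2] E. Koutsoupias and C. Papadimitriou, "Worst-case equilibria," in *STACS*, 1999.

[3] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, no. 5, 2015.

[4] R. Chandan, D. Paccagnan, and J. R. Marden, "When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy," in *IEEE CDC*, 2019.

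[5] U. Nadav and T. Roughgarden, "The limits of smoothness: A primal-dual framework for price of anarchy bounds," in *WINE*, 2010.

[6] G. Radanovic, R. Devidze, D. Parkes, and A. Singla, "Learning to collaborate in Markov decision processes," in *ICML*, 2019.

[7] D. Chen, Q. Zhang, and T. T. Doan, "Convergence and price of anarchy guarantees of the softmax policy gradient in Markov potential games," arXiv:2206.07642, 2022.

[8] M. D'Andrea and B. Light, "Equilibrium in multi-agent reinforcement learning," arXiv:2608.22840, 2026.

[9] P. Jordan and M. Kamgarpour, "Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics," arXiv:2605.06377, 2026.

[10] S. R. Etesami, "Fully online decentralized learning in stochastic games with unknown independent chains," arXiv:2610.01181, 2026.

[11] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. Crawford, "Multi-agent reinforcement learning with submodular reward," arXiv:2603.06810, 2026.

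[12] T. Başar and Q. Zhu, "Prices of anarchy, information, and cooperation in differential games," arXiv:1103.2579, 2011.

[13] R. Paes Leme, V. Syrgkanis, and É. Tardos, "The curse of simultaneity," in *ITCS*, 2012.

[14] J. Correa, J. de Jong, B. de Keijzer, and M. Uetz, "The inefficiency of Nash and subgame perfect equilibria for network routing," *Mathematics of Operations Research*, 2019.

[15] V. Syrgkanis and É. Tardos, "Bayesian sequential auctions," in *ACM EC*, 2012.

[16] T. Roughgarden, "The price of anarchy in games of incomplete information," in *ACM EC*, 2012.

[17] J.-P. Benoît and V. Krishna, "Finitely repeated games," *Econometrica*, vol. 53, 1985.

[18] H. W. Kuhn, "Extensive games and the problem of information," in *Contributions to the Theory of Games II*, 1953.

[19] G. Owen, "Multilinear extensions of games," *Management Science*, vol. 18, 1972.

[20] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *IEEE FOCS*, 2002.

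[21] M. Gairing, "Covering games: Approximation through non-cooperation," in *WINE*, 2009.

## APPENDIX

### A. Proof of Lemma 1

Realize the game with an independent random seed for each initial state, signal profile, action and transition. Signals in blocks $0,\dots,l$ do not depend on block $l$ of any path. Each agent $j\ne i$ acts on its own signals and path, and its transitions depend only on its own state and action.

By induction over the stages, $F^l_{-i}$ is therefore computed without using block $l$ or any later block of $\xi_i$, and without their seeds. The computation uses agent $i$'s policy only at stages with $b(h)<l$, where $\sigma$ and $\pi_i$ coincide. $\square$

### B. Proof of Lemma 2

We use the conditional-probability construction of behavior strategies [18], and prove (b) first.

The variable $O$ contains blocks $0,\dots,l$ of $\xi_j$. It is a function of $F^l_{-i}$, and also a function of $F^{l+1}_{-j}$. Agent $j$ knows $O$ before acting at any stage with $b(h)>l$. This is clear for $O=I^l_j$. For $O=F^l_{-i}$, it follows from the definition of broadcast.

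Let $\sigma'$ follow $\pi_j$ when $b(h)\le l$. When $b(h)>l$, let it choose action $a$ with probability
$$\mathbb P^\sigma(a_{j,h}=a\mid O,s_{j,1},a_{j,1},\dots,s_{j,h}),\tag{5}$$
and act arbitrarily if the conditioning event is null. This policy is $(l+1)$-late. By Lemma 1, $O$ has the same law under $\mathbb P^\sigma$, $\mathbb P$ and $\mathbb P^{\sigma'}$.

When $b(h)>l$, the variable $O$ is determined before the stage-$h$ transition. So under $\mathbb P^\sigma$, given $O$ and agent $j$'s path through $a_{j,h}$, the next state has law $P_{j,h}(\cdot|s_{j,h},a_{j,h})$. By the chain rule, for a path consistent with $O$, the probability $\mathbb P^\sigma(\xi_j\mid O)$ is the product of (5) and these transition probabilities over the stages with $b(h)>l$.

Under $\sigma'$, the later blocks of $\xi_j$ are generated from $O$ and their own seeds according to this same product. By the proof of Lemma 1, those seeds are independent of $F^{l+1}_{-j}$. This proves (b).

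For (a), let $\sigma_i^\star$ ignore all signals. Let it draw each action from the conditional law of $a^\star_{i,h}$ given agent $i$'s own path so far. Under the central controller, agent $i$'s transitions still follow $P_{i,h}$. The same chain rule shows that $\xi_i$ has the law of $\xi_i^\star$. This path uses only agent $i$'s own seeds, which are independent of $F^0_{-i}$. $\square$

### C. Proof of Lemma 4

Let $\kappa_l=\max_i\mathbb E\,V(Z^l_i)$ under $\mathbb P$. Monotonicity gives $\kappa_R\le W$.

If the original play has law $\mathbb P$, then so does the play resampled from $\mathbb P(\cdot\mid I_j^l)$. Hence $\mathbb E\,V(Y_j^l)\le\kappa_{l+1}$. The function $V$ is subadditive and $N$ is independent of the sets $Y^l_j$, so $\kappa_l\le n\tau_l\kappa_{l+1}$.

If $R\ge1$, the same argument gives $\mathbb E\,V(Z)\le n\tau_0\kappa_1$. If $R=0$, then $Z$ is the set of all paths of $\omega$, and $\mathbb E\,V(Z)=W$. $\square$

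### D. Proof of Lemma 5

The integrand in (3) is nonnegative and nonincreasing in $t$. So for $\tau\in(0,1]$, the integral is at least $\tau$ times the integrand at $\tau$. Sum over $h$ and apply Assumption 1. For every policy $\sigma$ of agent $i$, we obtain
$$\mathbb E^\sigma\,V(\xi_i\mid\xi_N)\le\frac{J_i(\sigma,\pi_{-i})}{\alpha\tau}\le\frac{\bar J_i}{\alpha\tau},\tag{6}$$
where $N$ is an independent $\tau$-sample of $[n]\setminus\{i\}$. Taking $\tau=1$ gives $q_R(i)\le\bar J_i/\alpha$.

Now let $l<R$, let $\sigma$ be $l$-late, and let $N$ be the sample used in $Z^l_i$. Monotonicity and submodularity give, pointwise,
$$\begin{aligned}
V(\xi_i\mid Z_i^l)&\le V(\xi_i\mid Z_i^l\cup\xi_N)+V(\xi_N\mid Z_i^l)\\
&\le V(\xi_i\mid\xi_N)+\sum_{j\in N}V(\xi_j\mid Y^l_j).
\end{aligned}$$
By (6) and the independence of $N$,
$$\mathbb E^\sigma V(\xi_i\mid Z^l_i)\le\frac{\bar J_i}{\alpha\tau_l}+\tau_l\sum_{j\ne i}\mathbb E^\sigma V(\xi_j\mid Y^l_j).\tag{7}$$

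Fix $j\ne i$, and let $\sigma'$ be given by Lemma 2(b) with $O=I^l_j$. Consider the following experiment. Draw $O$ from its law under $\mathbb P$. Given $O$, independently draw $\xi_j$ from $\mathbb P^\sigma(\cdot\mid O)$ and $F^{l+1}_{-j}$ from $\mathbb P(\cdot\mid O)$. Then generate $Z_j^{l+1}$ from $F^{l+1}_{-j}$.

By Lemma 1 for $\sigma$ and the definition of $Y^l_j$, the resulting pair has the law of $(\xi_j,Y^l_j)$ under $\mathbb P^\sigma$. By Lemma 1 for $\sigma'$ and Lemma 2(b), it also has the law of $(\xi_j,Z^{l+1}_j)$ under $\mathbb P^{\sigma'}$. Since $\sigma'$ is $(l+1)$-late,
$$\mathbb E^\sigma V(\xi_j\mid Y^l_j)\le q_{l+1}(j).$$
Substitute this in (7) and take the supremum over $\sigma$. $\square$

### E. Proof of Theorem 4

We use the field, the sets $C_u$ and the constants from the proof of Theorem 3, without the treasures $e_N$. Put $\delta_l=\beta_l/(np_l)$ for $l<R$, and $\delta_R=\beta_R$. Let $i^+$ be the successor of $i$ in a cyclic order of the agents.

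*The game.* An agent's state is the list of its past actions, so the joint state is the full history. At stage $l+1$, agent $i$ makes a *claim*, which is either empty or a word of level $l$ ending in $i$. Rewards are paid only at the last stage, $R+1$. There each agent covers $C_u$ for every word $u$ it has claimed. It also makes choices in two kinds of side games, each with its own treasures.

- *Deposit $(i,l)$*, for $i\in[n]$ and $l<R$, has two treasures of values $2\delta_l$ and $\delta_l$. Agents $i$ and $i^+$ each cover exactly one of them.
- *Lock $i$* has equally valued treasures $z\in\{0,1\}^{D_i}$ of total value $8\delta_R$, where $D_i$ is the set of possible last-stage claims of agent $i$. Making claim $c$ causes agent $i$ to cover $\{z:z_c=1\}$. Agent $i^+$ names some $c'\in D_i$ and covers $\{z:z_{c'}=0\}$.

If $c=c'$, both agents earn $4\delta_R$ from the lock. Otherwise their sets overlap in value $2\delta_R$, and each loses $2\delta_R(1-f(2))\ge\delta_R$.

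*The profile.* We define prescribed claims recursively. At stage 1 they are empty. Suppose that at stage $l+1\le R$ exactly one agent departed from its prescribed claim, and that it claimed a word $u$. Then at stage $l+2$ every other agent $j$ is prescribed $uj$. All other prescribed claims are empty.

In deposit $(i,l)$, the two agents take different treasures. Agent $i$ takes the larger one exactly when its claim at stage $l+1$ was as prescribed. In lock $i$, agent $i^+$ names agent $i$'s prescribed last-stage claim.

These rules are functions of the joint state. By backward induction, it suffices to rule out profitable one-stage deviations at every state.

*The last stage.* Rewards add over the field and the side games. No switch in a deposit is profitable, because $2\delta_lf(2)\le\delta_l$. Naming a different claim in a lock only causes a loss. Changing one's own claim gains at most $\beta_R=\delta_R$ in the field and loses at least $\delta_R$ in one's own lock.

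*Stage $l+1$ with $l<R$.* If agent $i$ conforms, all later claims are empty. If it deviates once, its own later claims are still empty, and the other agents' sets in the field can only grow. Since $f$ is nonincreasing, its reward from its earlier claims does not increase. Giving up the prescribed claim brings no gain, since $f\ge0$.

If the deviation claims a word $u$, every $j\ne i$ then claims $uj$. So agent $i$'s reward from $C_u$ is at most
$$\beta_l\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,p_l)}=\beta_l\frac{1-(1-p_l)^n}{np_l}\le\delta_l .$$
Any deviation costs agent $i$ exactly $\delta_l$ in deposit $(i,l)$. All other claims from this stage on follow their prescriptions, so its rewards from the other deposits and from the locks are unchanged. Hence the deviation is not profitable, and the profile is Markov perfect.

*Welfare.* On the equilibrium path the field is uncovered. By (4),
$$W=3n\sum_{l<R}\delta_l+8n\delta_R=(12-4\cdot2^{-R})\Lambda<12\,n^{2^{-R}}.$$
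The local policy in which each agent $i$ claims the word $i$ at stage 1 covers the whole field. Hence $W^\star\ge n$, which completes the proof. $\square$
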